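# A Short Exact Reduction for the Complexity of MAP Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAP query asks which joint value of some chosen variables in a Bayesian network is most likely, once the other unobserved variables are summed out. Park and Darwiche (2004) proved that the corresponding decision problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for Boolean networks of depth 2 with no evidence and with all parameters arbitrarily close to $1/2$. This paper gives a simpler proof, with all of these restrictions in force. The original reduction replicates each logical constraint until the unwanted instantiations have small total probability. We use each constraint once, and attach random signs that cancel the unwanted terms. The probability of every MAP candidate then follows from a single identity, with no estimates. The same proof allows the parameters to be exponentially close to $1/2$.

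## 1. Introduction

In the Maximum a Posteriori (MAP) problem, we are given a Bayesian network, some evidence, and a set of variables of interest, and we seek the instantiation of those variables that has the highest probability. A diagnostic system, for instance, looks for the likeliest combination of faults while summing over internal signals that nobody has observed. The problem therefore involves both a search among candidates and a summation to score each candidate.

The class that captures this combination is $\mathrm{NP}^{\mathrm{PP}}$. Park (2002) proved MAP complete for it, by directly simulating a Boolean formula with a network.¹ That simulation is short, but it uses deterministic tables, unbounded depth, and evidence. The full theorem of Park and Darwiche (2004, Theorems 1 and 2) says that none of these is needed: completeness holds for two layers of Boolean variables, each of which behaves almost like a fair coin, with nothing observed. This is the statement we reprove. Later work has sharpened the separate NP-hardness results for trees and polytrees (de Campos, 2011; see also the review by de Campos, 2020), but we know of no simpler proof of the full theorem than the original.

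The difficulty is that a nearly fair coin cannot enforce a logical constraint. It can only favor it slightly. Park and Darwiche overcome this in three stages. They make many copies of each constraint, bound the probability that remains on the violating instantiations, and then remove the evidence by a dominance argument. Our proof keeps their two-layer layout and replaces all three stages by the identity

$$\frac12\sum_{z=\pm1}(1+az)(1+bz)=1+ab. \tag{1}$$

Section 2 fixes the definitions, gives the proof, and compares it with earlier work. Section 3 concludes.

---

1. Park reports that the result had been stated by Littman (1999), who attributed it to an unpublished proof by Mark Peot.

## 2. MAP Complexity

We first recall two standard facts, one about formulas and one about networks. They are the same two facts from which Park and Darwiche start, and no other result is used. We then prove the theorem, and finally let the parameters approach $1/2$ as the network grows.

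### 2.1 Complexity Review

A language is in PP if some probabilistic polynomial time machine accepts exactly its members with probability greater than $1/2$. A language is in $\mathrm{NP}^{\mathrm{PP}}$ if it is accepted in nondeterministic polynomial time with an oracle from PP. Completeness refers to polynomial time many-one reductions.

Let $\phi$ be a formula over $X_1,\dots,X_n$, built from negation and binary conjunction and disjunction, and let $1\le k\le n$. For an instantiation $\mathbf q$ of $X_1,\dots,X_k$, write $f_{\mathbf q}$ for the fraction of its $2^{n-k}$ completions that satisfy $\phi$.

**E-MAJSAT:** Given $\phi$ and $k$, does some $\mathbf q$ have $f_{\mathbf q}>1/2$?

The first fact is that **E-MAJSAT** is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith, & Mundhenk, 1998).

### 2.2 Decision Problems

A Bayesian network consists of a directed acyclic graph and, for each variable, a conditional probability table (CPT) giving its distribution under each instantiation of its parents. The table entries are the *parameters*, and the joint distribution $\Pr$ is the product of the tables. A network has *depth 2* if every edge goes from a root to a leaf. Parameters and thresholds are rational numbers written in binary.

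**D-PR:** Given a network, an instantiation $\mathbf e$ of some of its variables, and a threshold $p$, decide whether $\Pr(\mathbf e)>p$.

**D-MAP:** Given also a set $\mathbf S$ of MAP variables, decide whether $\max_{\mathbf s}\Pr(\mathbf s,\mathbf e)>p$.

The instantiation $\mathbf e$ is the *evidence*, and it may be empty. The second fact is that **D-PR** belongs to PP (Littman, Majercik, & Pitassi, 2001).

### 2.3 MAP on Nearly Uniform Networks of Depth 2

We write the values of Boolean variables as $+1$ for true and $-1$ for false.

**Theorem 1** (Park & Darwiche, 2004) **D-MAP** *is* $\mathrm{NP}^{\mathrm{PP}}$*-complete. For every fixed $\epsilon>0$, it is already complete on instances with empty evidence whose networks have depth 2, Boolean variables, and all parameters in $[\frac12-\epsilon,\frac12+\epsilon]$.*

*Proof:* For membership, guess $\mathbf s$ and ask the **D-PR** oracle whether $\Pr(\mathbf s,\mathbf e)>p$. For hardness, let $(\phi,k)$ be an instance of **E-MAJSAT**. Decreasing $\epsilon$ only tightens the restriction, so we may take it to be rational and below $1/2$.

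*The checks.* Let $\phi$ have $m-1$ connectives, and introduce variables $Y_1,\dots,Y_{m-1}$ to stand for their outputs. For $j<m$, check $j$ asks that $Y_j$ equal the result of applying connective $j$ to the variables standing for its operands. Check $m$ asks that the variable standing for the whole formula be true. Let $c_j(\mathbf x,\mathbf y)$ be 1 if check $j$ passes and 0 otherwise. Each check reads at most three variables.

For each $\mathbf x$, exactly one $\mathbf y$ passes the first $m-1$ checks, and the last check then passes if and only if $\mathbf x$ satisfies $\phi$. Hence, when all these variables are independent and uniform,

$$\mathbb E[\,c_1\cdots c_m\mid\mathbf q\,]=f_{\mathbf q}/2^{m-1}. \tag{2}$$

*The network.* The roots are the $X_i$, the $Y_j$, and new variables $Z_1,\dots,Z_{m-1}$, all with uniform priors. We also define the constants $z_0=z_m=1$. Each check $j$ gets one leaf $W_j$, whose CPT is

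$$\Pr(w_j\mid\mathbf x,\mathbf y,\mathbf z)=\tfrac12+\epsilon\,w_j\,z_{j-1}z_j\,c_j(\mathbf x,\mathbf y). \tag{3}$$

The parents of $W_j$ are the at most five roots that this expression reads (see Figure 1). The entries for $w_j=+1$ and $w_j=-1$ add up to one. The network is Boolean and has depth 2, and every parameter is $\frac12$ or $\frac12\pm\epsilon$.

*Summing out.* Fix $\mathbf x,\mathbf y,\mathbf w$ and put $a_j=2\epsilon\,w_jc_j(\mathbf x,\mathbf y)$, so that

$$\Pr(\mathbf w\mid\mathbf x,\mathbf y,\mathbf z)=2^{-m}\prod_{j=1}^m(1+a_jz_{j-1}z_j).$$

Average over $z_1,\dots,z_{m-1}$ in that order. When we reach $z_j$, the only factors that mention it are $1+a_1\cdots a_jz_j$ and $1+a_{j+1}z_jz_{j+1}$, and (1) merges them into $1+a_1\cdots a_{j+1}z_{j+1}$. Since $z_m=1$, we end with

$$\Pr(\mathbf w\mid\mathbf x,\mathbf y)=2^{-m}(1+a_1\cdots a_m)=2^{-m}\bigl(1+(2\epsilon)^m\,w_1\cdots w_m\,c_1\cdots c_m\bigr).$$

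Now take the expectation given $\mathbf q$ using (2), and multiply by $\Pr(\mathbf q)=2^{-k}$:

$$\Pr(\mathbf q,\mathbf w)=\frac{1+2\epsilon^m f_{\mathbf q}\,w_1\cdots w_m}{2^{k+m}}. \tag{4}$$

*The query.* Take $X_1,\dots,X_k,W_1,\dots,W_m$ as the MAP variables, with empty evidence and threshold

$$p=\frac{1+\epsilon^m}{2^{k+m}}.$$

By (4), $\Pr(\mathbf q,\mathbf w)>p$ exactly when $w_1\cdots w_m=1$ and $f_{\mathbf q}>1/2$. So the **D-MAP** instance has the same answer as $(\phi,k)$. It has $n+3m-2$ variables, tables of bounded size, and a threshold of $O(k+m)$ bits, and it can be written down in polynomial time. $\square$

| Leaf | Check | Parents |
|---|---|---|
| $W_1$ | $Y_1=X_2\wedge X_3$ | $X_2,\ X_3,\ Y_1,\ Z_1$ |
| $W_2$ | $Y_2=X_1\vee Y_1$ | $X_1,\ Y_1,\ Y_2,\ Z_1,\ Z_2$ |
| $W_3$ | $Y_2$ is true | $Y_2,\ Z_2$ |

Figure 1: The whole network for $X_1\vee(X_2\wedge X_3)$. With $k=1$ and $\epsilon=1/4$, the threshold is $130/2048$. The best score is $132/2048$ when $X_1$ is true ($f_{\mathbf q}=1$), and $129/2048$ when it is false ($f_{\mathbf q}=1/4$).

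To see where the saving comes from, delete the variables $Z_j$ and set every leaf to true. What remains is the layout of Park and Darwiche with one copy of each check, and it weights $(\mathbf x,\mathbf y)$ in proportion to $\prod_j(1+2\epsilon c_j)$. The expansion of this product has a term for every subset of the checks, while only the term $c_1\cdots c_m$ counts satisfying assignments. Their replication and error bounds serve to suppress the credit given for passing only some of the checks. With the signs present, every nonempty proper subset carries an unpaired $z_j$ and averages to zero. No separate step is needed to remove evidence either, because (4) gives the score of every $\mathbf w$.

The individual ingredients are known. The variables $Y_j$ come from the encoding of Tseitin (1968). Equation (1) is the usual rule for summing a spin out of an Ising chain, and it also underlies the piling-up lemma of Matsui (1994). Letting neighbors share random signs, so that their announcements reveal only a product, is the idea of the dining cryptographers protocol (Chaum, 1988) and of the randomization of Kilian (1988). Moitra, Mossel, and Sandon (2021) build parity gadgets from weak interactions and hidden variables to prove a hardness result for learning Markov random fields. Our contribution is the use of shared signs in (3), which makes the MAP reduction exact.

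### 2.4 MAP when the Bias is Exponentially Small

The original reduction uses $r>(n+m)/\log_2(1+2\epsilon)$ leaves for each check, in our notation. Its leaves have at most three parents, against five here, but there are $\Omega(m(n+m)/\epsilon)$ of them. It therefore runs in polynomial time only when $1/\epsilon$ is polynomially bounded. The graph in our proof does not depend on $\epsilon$, which yields a stronger statement.

**Corollary 2** *Fix an integer $d\ge1$.* **D-MAP** *is* $\mathrm{NP}^{\mathrm{PP}}$*-complete on instances with empty evidence whose networks have depth 2, Boolean variables, and all parameters within $2^{-N^d}$ of $1/2$, where $N$ is the number of network variables.*

*Proof:* Use the reduction of Theorem 1 with $N=n+3m-2$ and $\epsilon=2^{-N^d}$. Equation (4) is unchanged. Each parameter has $O(N^d)$ bits and the threshold has $O(k+mN^d)$ bits, so the reduction still takes polynomial time. $\square$

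To summarize this section:

- One leaf per check suffices for $\mathrm{NP}^{\mathrm{PP}}$-hardness under all four restrictions of Park and Darwiche.
- The number of network variables is linear in the size of the formula and independent of $\epsilon$.
- Every MAP candidate has the closed-form score (4).
- Completeness persists when the parameters are exponentially close to $1/2$.

## 3. Conclusion

Hardness of MAP on shallow, nearly uniform networks can be proved without amplifying weak constraints into strong ones. A chain of hidden fair coins removes every term except a constant and the product of all the constraints. The score of a candidate is then an affine function of the fraction of its completions that satisfy the formula, and the threshold for the reduction can be read off directly.
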